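# Learning the Value of Every Treatment Rule When Strategic Agents Have Few Unknown Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner assigns one of $L$ treatment levels using a manipulable covariate with $d$ values. We assume that the planner's payoffs are bounded and that agents maximize unknown utilities that are nondecreasing in treatment. We give a dynamic experiment that returns simultaneous confidence intervals of width $\epsilon$ for the values of all $L^d$ treatment rules, and hence a globally $\epsilon$-optimal rule. Its sample size is polynomial in $d$, $L$, $1/\epsilon$ and an effective number of preference types, which the planner need not know. No concavity, smoothness or functional form is required. An extension covers continuous Lipschitz models of fixed dimension with marginal utility of treatment bounded away from zero, against a benchmark that allows approximate best responses. Static experiments need superpolynomially many agents even when there are at most $d$ types. The guarantees concern sample size, not computation.

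*Keywords:* Design of Experiments, Strategic Behavior, Random Utility
*JEL Codes:* C14, C90, D82

## 1 Introduction

A lender who rewards a pattern of phone use changes who displays that pattern. So does a seller who offers discounts to customers with a certain browsing history. In both cases, data collected under one treatment rule need not describe the people who would be treated under another. The planner can predict their response with a behavioral model, which may be wrong, or measure it by trying rules, of which there are exponentially many.

Munro (2021) proposes an experiment that avoids a behavioral model. It perturbs the rule announced to each agent and follows the estimated gradient of the planner's objective. That paper identifies two limitations. Convergence to the best rule relies on a concavity condition that cannot be checked in advance, and the experiment does not evaluate counterfactual rules far from the optimum. It also argues, informally, that a single-sample experiment would have to be infeasibly large.

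This paper asks whether a planner with no behavioral model can obtain both a global optimum and all counterfactuals from polynomially many agents. We show that she can when preference heterogeneity is limited, even if she knows neither its form nor its extent.

The main result concerns $d$ possible reports, $L$ treatment levels, bounded payoffs, and utility-maximizing agents who weakly prefer higher treatment. One dynamic experiment produces confidence intervals of width $\epsilon$ that hold simultaneously for all $L^d$ rules. The intervals are valid for every such population. Heterogeneity affects only how long the experiment runs: the sample size is polynomial in $d$, $L$, $1/\epsilon$ and an *effective number of types*. If agents have at most $m$ distinct preference orderings, the sample size is $\mathrm{poly}(d,L,m)\,\epsilon^{-2}$ up to logarithms, however rare or similar the orderings are.

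The design rests on one implication of utility maximization. Take two rules that give the same treatment to report $x$, and offer the more generous of the two at every report. An agent chooses $x$ under the combined rule exactly when he would choose $x$ under both. The planner can therefore measure second moments of counterfactual choices, although she observes each agent once. Second moments bound the value of any untried rule. When a bound is loose, we show how to find a testable rule that reveals a new direction of heterogeneity. A population with few effective types has few such directions.

We then apply the experiment to continuous reports and treatments. Suppose utilities and payoffs are Lipschitz, marginal utility of treatment is bounded away from zero, and reports and tastes have fixed dimension. A sample polynomial in $1/\epsilon$ then suffices to compete with every rule, where competing rules are evaluated at their least favorable $\epsilon$-best responses.

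Finally, we prove two lower bounds. For every preference distribution, evaluating all rules under arbitrary payoffs requires at least as many agents as an absolute-error version of the effective number of types. And static experiments need $d^{\Omega(\sqrt{\log d})}$ agents to reach regret below $1/8$ in populations with at most $d$ types. This gives a formal basis for Munro's argument that the experiment should be dynamic.

**Literature Review** With exogenous covariates, one sample evaluates a whole class of rules (Kitagawa and Tetenov, 2018). With strategic agents, existing approaches use a parametric model of manipulation (Björkegren et al., 2020), concavity of the objective (Munro, 2021; Miller et al., 2021), or gradient steps on a learned response model (Chen et al., 2024). Munro (2022) drops concavity by using Bayesian optimization, and Jagadeesan et al. (2022) drop it by using confidence bounds based on Lipschitz continuity. The worst-case guarantees of such global methods grow exponentially with the number of policy parameters, which here is $d$.

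The closest technical work concerns random utility models. Kitamura and Stoye (2019) bound counterfactual demand from given data, whereas we choose the data to make bounds narrow. Chierichetti et al. (2024) learn an unrestricted model on $d$ items to constant accuracy from $d^{O(\sqrt d)}$ queries, and Chierichetti et al. (2026) obtain a nearly linear bound for a single logit. Castiglioni et al. (2026) learn a $d$-dimensional distribution function from one-bit queries, at a cost exponential in $d$.

For populations with few rankings, Chierichetti et al. (2018) study reconstruction from exact choice probabilities. Susan et al. (2022) obtain polynomial sample sizes for randomly generated rankings whose shares are bounded below. To our knowledge, Corollary 1 gives the first polynomial sample bound, uniform over all assortments, for an arbitrary mixture of $m$ rankings.

Several ingredients come from other fields. Bounding a conjunction by a square, after decomposing it by its first violated condition, is a device of Bazzi (2009) and Razborov (2009). Testing the prefixes of a counterexample recalls Angluin (1987). The determinant argument is standard for linear bandits (Dani et al., 2008). The lower bounds use $L_1$ duality as in Dachman-Soled et al. (2015), and the approximate degree argument of Nisan and Szegedy (1994) on a hidden set of coordinates, as in Gollakota et al. (2020). Our contribution is to combine the first three with observable choices so that the cost depends on the heterogeneity of the true population.

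## 2 Model and Experiment Design

The environment has three components:

- Reports $x\in\{1,\dots,d\}$ and treatments $a\in\{0,\dots,L-1\}$, with $d,L\ge2$.
- Unobserved i.i.d. types $\theta_i\sim G$ on an arbitrary space.
- An agent utility $U(x,a,\theta)$ and a planner payoff $\pi(x,a,\theta)\in[0,1]$.

A *rule* $w$ assigns a treatment $w(x)$ to each report. An agent who is shown $w$ reports

$$X(w,\theta)=\arg\max_x\,U(x,w(x),\theta),$$

with ties resolved in favor of the smallest $x$. The planner observes the report and her realized payoff. Each agent appears once, and the planner does not know $G$, $U$ or the function $\pi$. The value of a rule is

$$\Pi(w)=\mathbb E\big[\pi\big(X(w,\theta),\,w(X(w,\theta)),\,\theta\big)\big].$$

The two examples of Munro (2021) fit this model when reports and treatments lie on grids and payoffs are bounded and rescaled.

**Example 1. Strategic Classification** An agent with natural score $Z$ and manipulation ability $\gamma$ has utility $a-(x-Z)^2/(2\gamma)$ from prediction $a$. Up to a term that does not affect choices, utility is linear in $(1,1/\gamma,Z/\gamma)$. The planner's payoff decreases in prediction error.

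**Example 2. Price Discrimination** Higher treatments are lower prices $P_a$, all below the customer's valuation $V$. Utility is $(V-P_a)^2/2-(x-Z)^2/(2\gamma)$, which is linear in $(1,V,1/\gamma,Z/\gamma)$ in the same sense. The planner's payoff is revenue.

The experiment below does not use these functional forms.

### 2.1 Evaluating Every Personalized Policy

We place one restriction on preferences.

**Assumption 1.** $U(x,a,\theta)$ is nondecreasing in $a$ for every $x$ and $\theta$.

Write $D_{x,w}(\theta)=\mathbb 1\{X(w,\theta)=x\}$. Let $v\vee w$ be the pointwise maximum of two rules. Let $e_{j,c}$ be the rule that gives treatment $c$ to report $j$ and $0$ to all other reports.

**Lemma 1.** Under Assumption 1, if $v(x)=w(x)$, then $D_{x,v}D_{x,w}=D_{x,v\vee w}$.

We measure heterogeneity by the number of latent factors needed to predict individual choices.

**Definition 1.** The *effective number of types* $R(s)$ is the smallest $r\ge1$ with the following property. For each pair $(x,a)$ there are square-integrable functions $f_1,\dots,f_r$ of $\theta$ such that

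$$\min_{\alpha\in\mathbb R^r}\ \mathbb E\Big[\Big(D_{x,w}-\sum_{l=1}^r\alpha_lf_l\Big)^2\Big]\le s\qquad\text{for every }w\text{ with }w(x)=a.$$

$R^{\mathrm{abs}}(s)$ is defined in the same way with absolute error in place of squared error.

Both quantities are always finite, and neither depends on payoffs. Treatment effects may therefore be arbitrarily heterogeneous. If the factors were known, evaluating rules would be a linear regression problem. The difficulty is that the factors are unknown and unobserved, as are the coefficients of each of the $L^d$ rules.

**Observable Moments** Put $\pi^+=\pi$ and $\pi^-=1-\pi$. To *test* a rule $v$ is to announce it to new agents and estimate by sample means the $2d$ numbers

$$\mu_x^\pm(v)=\mathbb E\big[\pi^\pm(x,v(x),\theta)\,D_{x,v}\big].$$

These satisfy $\sum_x\mu^+_x(v)=\Pi(v)$ and $\sum_x\mu_x^-(v)=1-\Pi(v)$.

**Bounds for an Untried Rule** For each pair $(x,a)$ the planner keeps a list $B_{x,a}$ of rules that give treatment $a$ to report $x$. Given any rule $w$, let $a=w(x)$ and form the vector

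$$\phi_x(w)=\Big(D_{x,e_{x,a}},\ \big(D_{x,b}-D_{x,\,b\vee e_{j,w(j)}}\big)_{j\ne x,\ b\in B_{x,a}}\Big).$$

Every entry after the first indicates a group of switchers. They choose $x$ under $b$, but leave when report $j$ is raised to the treatment it receives under $w$. No switcher chooses $x$ under $w$. The more completely the switchers account for those who leave $x$, the tighter the resulting upper bound on those who stay.

For a symmetric matrix $M$, define

$$\operatorname{res}(M)=\inf\{h'Mh:\ h_1=1\}.$$

Let $M_x^\pm(w)=\mathbb E[\pi^\pm(x,a,\theta)\,\phi_x(w)\phi_x(w)']$. By Lemma 1, each entry is a signed sum of at most four moments $\mu_x^\pm$. Let $\hat M_x^\pm(w)$ be the matrix of plug-in estimates. With a penalty $\lambda>0$, the interval for $\Pi(w)$ has endpoints

$$\underline\Pi(w)=1-\sum_x\operatorname{res}\big(\hat M_x^-(w)+\lambda I\big),\qquad \overline\Pi(w)=\sum_x\operatorname{res}\big(\hat M_x^+(w)+\lambda I\big).\tag{1}$$

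Computing it takes $2d$ ridge regressions.

**Iterative Experiment** For $j\neq x$, the *truncation* $w^{x,j}$ equals $w$ at $x$ and at all reports below $j$, and is zero elsewhere. With a penalty $\kappa>0$, the *novelty* of a rule $v$ at report $x$ is

$$\sigma_x(v)=\min_\alpha\Big\{\mathbb E\Big[\Big(D_{x,v}-\sum_{b\in B_{x,v(x)}}\alpha_bD_{x,b}\Big)^2\Big]+\kappa\big(1+\|\alpha\|_2^2\big)\Big\}.\tag{2}$$

Equivalently, $\sigma_x(v)=\operatorname{res}(\Gamma+\kappa I)$, where $\Gamma$ is the second-moment matrix of $(D_{x,v},(D_{x,b})_b)$. Each entry of $\Gamma$ equals $\mu_x^++\mu_x^-$ at the maximum of two rules, which gives a plug-in estimate $\hat\sigma_x(v)$.

> **Algorithm 1: Dynamic Experiment for Evaluating Every Rule**
>
> **Input:** Accuracy $\epsilon\in(0,1)$ and error probability $\delta\in(0,1)$.
>
> Set $\kappa=\epsilon/(4d^3)$, $\lambda=d\kappa/4$ and $k=1$, and start with empty lists. Each test uses $n_k=\lceil128k^2\kappa^{-2}\log(16d^4L^3k^3/\delta)\rceil$ agents. A rule is tested at most once for each value of $k$.
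>
> **Repeat:**
> 1. For each $(x,a)$, test $e_{x,a}$ and all rules $b\vee b'\vee e_{j,c}\vee e_{j',c'}$ with $b,b'\in B_{x,a}$, $j,j'\ne x$, and any treatments $c,c'$.
> 2. If every interval (1) has width at most $\epsilon$, **return** the intervals. Otherwise choose any rule $w$ with a wider interval.
> 3. For each $x$ and $j\ne x$, test $w^{x,j}$ and the rules $w^{x,j}\vee b$ for $b\in B_{x,w(x)}$.
> 4. Choose $(x,j)$ to maximize $\hat\sigma_x(w^{x,j})$, and append $w^{x,j}$ to $B_{x,w(x)}$.
> 5. If that list has more than $k$ entries, double $k$ and discard all estimates.

The tests in Step 1 supply every moment needed to compute (1) for every rule.

## 3 Theoretical Results

The first result establishes the validity and the cost of Algorithm 1. Throughout, $C$ denotes an absolute constant.

**Theorem 1.** Under Assumption 1, let

$$\bar k=12\,R\!\left(\frac{\epsilon}{16d^3}\right)\log\frac{4d^3}{\epsilon}.$$

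With probability at least $1-\delta$, all of the following hold.

(i) In every round, $\underline\Pi(w)\le\Pi(w)\le\overline\Pi(w)$ for all $L^d$ rules $w$.

(ii) Algorithm 1 stops within $dL\bar k$ rounds, having used at most

$$C\,\frac{d^9L^3\,\bar k^4}{\epsilon^2}\,\log\frac{dL\bar k}{\delta}$$

agents.

(iii) For every nonempty class of rules $\mathcal W$, a maximizer $\hat w$ of the final $\underline\Pi$ over $\mathcal W$ satisfies $\Pi(\hat w)\ge\max_{w\in\mathcal W}\Pi(w)-\epsilon$.

The proof is in Appendix A. Its central step shows that the width of the interval for $w$ is at most $d^3$ times the largest novelty among the truncations of $w$. Each truncation is a rule that can be tested directly. Approximation errors therefore add across reports. They do not multiply, as they could if each truncation were predicted from the previous one.

The function $R$ appears only in the analysis. A planner who wrongly expects a simple population runs a longer experiment than she anticipated, but her intervals remain valid. The class $\mathcal W$, such as the monotone rules or a parametric family, can be chosen after the experiment.

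**Corollary 1.** Under Assumption 1:

(a) If agents have at most $m$ distinct preference orderings over report-treatment pairs, then $R(s)\le m$ for all $s\ge0$. The sample size in Theorem 1 is then at most $d^9L^3m^4\epsilon^{-2}$, up to constant and logarithmic factors.

(b) Suppose $U(x,a,\theta)=\vartheta(\theta)'u(x,a)$, where $u$ is an unknown $\mathbb R^p$-valued function and $\vartheta$ has any distribution. Then (a) applies with $m=(dL)^{2p}$.

Part (b) gives polynomial sample sizes in Examples 1 and 2. Part (a) also applies to assortment experiments. There $L=2$, treatment $1$ means that an item is offered, and the payoff indicates that a given item is chosen.

One caveat concerns computation. Step 2 and the final choice of $\hat w$ are combinatorial searches, which we do not claim can be done in polynomial time. However, the bounds on rounds and agents hold however the wide intervals are found. A planner can submit any sequence of candidate rules, experiment only while a candidate's interval is too wide, and stay within the same bounds.

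We next turn to continuous reports and treatments. As in Munro (2021), the payoff now depends only on the treatment and the type.

**Assumption 2.** Reports lie in $[0,1]^q$ and treatments in $[0,1]$. Utility $U(y,a,\vartheta)$ depends on the type through $\vartheta=\vartheta(\theta)\in[0,1]^p$, where $p,q\ge1$. For a known $K\ge1$:

- $U$ is $K$-Lipschitz in the sup norm.
- $U(y,a',\vartheta)-U(y,a,\vartheta)\ge(a'-a)/K$ whenever $a'\ge a$.
- The payoff $\pi(a,\theta)\in[0,1]$ is $K$-Lipschitz in $a$.

The distribution of types is unrestricted and best responses may jump. A rule can then owe its value to exact indifference. Following the idea of robust Stackelberg equilibrium (Gan et al., 2023), we evaluate a competing rule at its least favorable $\epsilon$-best responses:

$$\Pi_\epsilon(w)=\mathbb E\Big[\inf\Big\{\pi(w(y),\theta):\ U(y,w(y),\vartheta)>\sup_{y'}U(y',w(y'),\vartheta)-\epsilon\Big\}\Big].$$

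If $w$ is continuous and almost every agent has a unique best report, compactness implies that $\Pi_\epsilon(w)\uparrow\Pi(w)$ as $\epsilon\downarrow0$.

**Theorem 2.** Under Assumption 2, for $\epsilon,\delta\in(0,1)$ there is an experiment, depending only on $(q,K,\epsilon,\delta)$, with the following property. With probability at least $1-\delta$, it uses at most $(2K/(\epsilon\delta))^{Cpq}$ agents and returns a rule $\hat w$ with

$$\Pi(\hat w)\ \ge\ \sup_{w:[0,1]^q\to[0,1]}\Pi_\epsilon(w)-\epsilon.$$

For fixed dimensions the cost is polynomial in $1/\epsilon$. By comparison, an $\epsilon$-cover of the Lipschitz rules alone has size exponential in $\epsilon^{-q}$.

The next result shows that a dependence on the effective number of types is necessary in every population.

**Theorem 3.** In the finite model, fix any distribution of preferences. Consider an experiment with $N\ge1$ agents, which may be dynamic and may be designed with knowledge of that distribution. Suppose that for every distribution of payoffs in $[0,1]$ given preferences, it returns estimates with $\max_w|\hat\Pi(w)-\Pi(w)|\le\epsilon$ with probability at least $2/3$. Then

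$$N\ge R^{\mathrm{abs}}(8\epsilon).$$

Theorem 1 uses squared error and Theorem 3 uses absolute error. The two measures agree at tolerance zero, and $R^{\mathrm{abs}}(\sqrt s)\le R(s)$. We have not shown that they are polynomially related in general, so we do not claim that Algorithm 1 is optimal in every population.

### 3.1 Comparison with Static Experiments

Call an experiment *static* if the rules shown to all agents are chosen, possibly at random, before any response is observed. The regret of a rule $\hat w$ is $\max_w\Pi(w)-\Pi(\hat w)$.

**Theorem 4.** Let $L=2$ and let $\ell$ be an integer with $2\le\ell\le d-1$. Suppose a static experiment with $N$ agents has regret below $1/8$ with probability at least $2/3$, in every population that satisfies Assumption 1 and has at most $2^\ell$ preference orderings. Then

$$N\ge\frac13\left(\frac{d-1}{\ell}\right)^{\sqrt{\ell/10}}.$$

With $\ell=\lfloor\log_2d\rfloor$ there are at most $d$ types, and a static experiment needs $d^{\Omega(\sqrt{\log d})}$ agents. Algorithm 1 needs polynomially many. In the populations used in the proof, targeting has value only through a small hidden set of reports. A dynamic experiment can locate that set before studying it, while a static experiment has to guess.

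## 4 Conclusion

When agents maximize utility and prefer higher treatment, a planner can evaluate every rule on a finite grid without specifying how they manipulate their reports. Offering the maximum of two rules reveals second moments of counterfactual choices, and these moments certify the value of rules that were never tried. The sample size is polynomial in the grid size, the inverse accuracy and the effective number of types.

The exponents in Theorem 1 are large, and we have not evaluated the design on data. Reducing them, and closing the gap between Theorems 1 and 3, are natural next steps.

## References

Angluin, D., "Learning regular sets from queries and counterexamples," *Information and Computation*, 1987, 75 (2), 87–106.

Bazzi, L., "Polylogarithmic independence can fool DNF formulas," *SIAM Journal on Computing*, 2009, 38 (6), 2220–2272.

Björkegren, D., J. Blumenstock, and S. Knight, "Manipulation-proof machine learning," arXiv:2004.03865, 2020.

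Castiglioni, M., A. Lunghi, and A. Marchesi, "The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms," arXiv:2602.10868, 2026.

Chen, Q., Y. Chen, and B. Li, "Practical performative policy learning with strategic agents," arXiv:2412.01344, 2024.

Chierichetti, F., R. Kumar, and A. Tomkins, "Discrete choice, permutations, and reconstruction," *SODA*, 2018.

Chierichetti, F., M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins, "Tight bounds for learning RUMs from small slates," *NeurIPS*, 2024.

Chierichetti, F., M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins, "Learning multinomial logits in $O(n\log n)$ time," arXiv:2601.04423, 2026.

Dachman-Soled, D., V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer, "Approximate resilience, monotonicity, and the complexity of agnostic learning," *SODA*, 2015.

Dani, V., T. Hayes, and S. Kakade, "Stochastic linear optimization under bandit feedback," *COLT*, 2008.

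Gan, J., M. Han, J. Wu, and H. Xu, "Robust Stackelberg equilibria," *EC*, 2023.

Gollakota, A., S. Karmalkar, and A. Klivans, "The polynomial method is universal for distribution-free correlational SQ learning," arXiv preprint, 2020.

Jagadeesan, M., T. Zrnic, and C. Mendler-Dünner, "Regret minimization with performative feedback," *ICML*, 2022.

Kitagawa, T. and A. Tetenov, "Who should be treated? Empirical welfare maximization methods for treatment choice," *Econometrica*, 2018, 86 (2), 591–616.

Kitamura, Y. and J. Stoye, "Nonparametric counterfactuals in random utility models," arXiv:1902.08350, 2019.

Miller, J., J. Perdomo, and T. Zrnic, "Outside the echo chamber: Optimizing the performative risk," *ICML*, 2021.

Munro, E., "Learning to personalize treatments when agents are strategic," arXiv:2011.06528, versions of February 2021 and March 2022.

Nisan, N. and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, 1994, 4, 301–313.

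Razborov, A., "A simple proof of Bazzi's theorem," *ACM Transactions on Computation Theory*, 2009, 1 (1).

Susan, F., N. Golrezaei, E. Emamjomeh-Zadeh, and D. Kempe, "Active learning for non-parametric choice models," arXiv:2208.03346, 2022.

## A Proofs

### A.1 Proof of Lemma 1

Fix $(x,a)$. For $j\ne x$, let $A_{j,c}(\theta)$ indicate that $(x,a)$ is chosen over $(j,c)$. This means $U(x,a,\theta)>U(j,c,\theta)$ if $j<x$, and $U(x,a,\theta)\ge U(j,c,\theta)$ if $j>x$. For every rule with $v(x)=a$,

$$D_{x,v}=\prod_{j\ne x}A_{j,v(j)}.$$

By Assumption 1, $A_{j,c}$ is nonincreasing in $c$, so $A_{j,c}A_{j,c'}=A_{j,\max(c,c')}$. This proves the lemma. It also gives

$$D_{x,\,v\vee e_{j,c}}=A_{j,c}\,D_{x,v}\qquad(j\ne x).\tag{3}$$

∎

### A.2 Proof of Theorem 1

**Step 1: Sampling error.** Call the rounds with a given value of $k$ a *phase*. During the tests of a phase, every list has at most $k$ entries, and lists only grow. Step 1 of the algorithm therefore tests at most $dL(1+k^2(d-1)^2L^2)\le d^3L^3k^2$ rules in the phase.

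Each execution of Step 3 is followed by an addition to a list. So it is executed at most $dLk+1\le2dLk$ times in the phase, with at most $2d^2k$ tests each time. Since $L\ge2$, the phase has at most $2d^3L^3k^2$ tests in total.

Put $\tau_k=\kappa/(16k)$. Conditionally on the past, each test estimates $2d$ means of $[0,1]$-valued variables from $n_k$ independent agents. By Hoeffding's inequality, the probability that some estimate in the phase has error above $\tau_k$ is at most

$$8d^4L^3k^2\exp(-2n_k\tau_k^2)\le\frac{\delta}{2k}.$$

The sum over $k=1,2,4,\dots$ is $\delta$. We work on the event that no such error occurs.

The matrix $M_x^\pm(w)$ has at most $dk$ rows, and each entry is estimated within $4\tau_k$. The error in operator norm is at most $4dk\tau_k=\lambda$. Hence, for all $w$ and $x$,

$$M_x^\pm(w)\ \preceq\ \hat M_x^\pm(w)+\lambda I\ \preceq\ M_x^\pm(w)+2\lambda I.\tag{4}$$

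A matrix $\Gamma$ has at most $2k$ rows, and each entry is estimated within $2\tau_k$. Its error in operator norm is at most $\kappa/4$. Since $\Gamma+\kappa I\succeq\kappa I$, every estimated novelty satisfies

$$\tfrac34\,\sigma_x(v)\le\hat\sigma_x(v)\le\tfrac54\,\sigma_x(v).\tag{5}$$

**Step 2: Validity.** Fix $w$ and $x$, let $a=w(x)$, and write $\phi=\phi_x(w)$ and $z_j=1-A_{j,w(j)}$. By (3), the entries of $\phi$ after the first are $z_jD_{x,b}$.

If $D_{x,w}=1$, then every $z_j$ is zero and $D_{x,e_{x,a}}=1$, so $\phi=(1,0,\dots,0)$. Thus $(h'\phi)^2\ge D_{x,w}$ for every type and every $h$ with $h_1=1$. As $\pi^\pm\ge0$, (4) gives

$$\operatorname{res}\big(\hat M_x^\pm(w)+\lambda I\big)\ \ge\ \inf_{h_1=1}\mathbb E\big[\pi^\pm(x,a,\theta)(h'\phi)^2\big]\ \ge\ \mu_x^\pm(w).$$

Summing over $x$ proves (i).

**Step 3: A wide interval has a novel truncation.** Keep the notation of Step 2. By (3),

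$$D_{x,w^{x,j}}=D_{x,e_{x,a}}\prod_{i<j,\ i\ne x}(1-z_i).$$

Telescoping gives

$$D_{x,w}=D_{x,e_{x,a}}-\sum_{j\ne x}z_j\,D_{x,w^{x,j}}.\tag{6}$$

Let $\alpha_j$ attain the minimum in (2) for $v=w^{x,j}$, with residual $g_j=D_{x,w^{x,j}}-\sum_b\alpha_{jb}D_{x,b}$. Take $h=(1,(-\alpha_{jb})_{j,b})$. By (6),

$$h'\phi=D_{x,w}+\sum_{j\ne x}z_jg_j.$$

The sum vanishes wherever $D_{x,w}=1$, so the square has no cross term. By the Cauchy–Schwarz inequality,

$$\mathbb E[(h'\phi)^2]\le\mathbb E[D_{x,w}]+d\sum_{j\ne x}\mathbb E[g_j^2].$$

We also have $M_x^++M_x^-=\mathbb E[\phi\phi']$, $4\lambda=d\kappa$, and $\|h\|_2^2\le\sum_{j\ne x}(1+\|\alpha_j\|_2^2)$. So (4) implies

$$\sum_\pm\operatorname{res}\big(\hat M_x^\pm(w)+\lambda I\big)\ \le\ \mathbb E[(h'\phi)^2]+d\kappa\|h\|_2^2\ \le\ \mathbb E[D_{x,w}]+d\sum_{j\ne x}\sigma_x(w^{x,j}).$$

Summing over $x$ and using $\sum_xD_{x,w}=1$ gives

$$\overline\Pi(w)-\underline\Pi(w)\le d^3\max_{x,\ j\ne x}\sigma_x(w^{x,j}).$$

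If the width exceeds $\epsilon$, some truncation has novelty above $\epsilon/d^3=4\kappa$. By (5), the truncation that is appended has true novelty above $\frac35\cdot4\kappa>2\kappa$.

**Step 4: The lists stay short.** Suppose $B_{x,a}=(b_1,\dots,b_t)$, and let $\Gamma_t$ be the second-moment matrix of $D_{x,b_1},\dots,D_{x,b_t}$. By the Schur complement formula, $\det(\Gamma_t+\kappa I)$ is the product of the novelties of the entries at the times they were appended. Hence

$$\det(I+\Gamma_t/\kappa)\ge2^t.$$

Let $r=R(\kappa/4)=R(\epsilon/(16d^3))$. The eigenvalues of $\Gamma_t$ sum to at most $t$. By Definition 1 and the Eckart–Young theorem, those after the largest $r$ sum to at most $t\kappa/4$. Apply concavity of the logarithm to the largest $r$ eigenvalues, padded with zeros if necessary, and $\log(1+y)\le y$ to the rest. This gives

$$t\log2\le r\log\Big(1+\frac{t}{r\kappa}\Big)+\frac t4.$$

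Put $u=t/r$. Since $\log(1+u)\le u/5+0.81$, we have

$$\big(\log2-\tfrac14\big)u\ \le\ \log(1+u)+\log(1/\kappa)\ \le\ \tfrac u5+0.81+\log(1/\kappa).$$

As $\kappa\le1/32$, it follows that $u\le6\log(1/\kappa)$. So no list ever has more than $\bar k/2$ entries.

**Step 5: Counting.** Every round but the last appends an entry, so there are at most $dL\bar k/2+1\le dL\bar k$ rounds. The value of $k$ doubles only when a list has more than $k$ entries, so $k\le\bar k$ throughout. The number of agents is at most the sum of $2d^3L^3k^2n_k$ over powers of two $k\le\bar k$. This proves (ii).

At termination, for any $w\in\mathcal W$,

$$\Pi(\hat w)\ge\underline\Pi(\hat w)\ge\underline\Pi(w)\ge\overline\Pi(w)-\epsilon\ge\Pi(w)-\epsilon,$$

which is (iii). ∎

### A.3 Proof of Corollary 1

Each $D_{x,w}$ is determined by the comparisons $\mathbb 1\{U(j,c,\theta)\ge U(j',c',\theta)\}$ with $j<j'$. If at most $m$ patterns of these comparisons occur, their indicators span all the $D_{x,w}$. This proves (a).

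In (b) there are $n\le(dL)^2/2$ comparisons, each of the form $\mathbb 1\{\vartheta'v\ge0\}$ for a fixed $v\in\mathbb R^p$. Homogeneous halfspaces in $\mathbb R^p$ have VC dimension $p$. By Sauer's lemma, at most $(n+1)^p\le(dL)^{2p}$ patterns occur. ∎

### A.4 Proof of Theorem 2

**Step 1: A finite model.** Let $L=\lceil4K/\epsilon\rceil$. Cover $[0,1]^q$ by $d=L^q$ closed cubes $Q_1,\dots,Q_d$ of side $1/L$. Draw independent uniform variables $\xi_1,\dots,\xi_d$ on $(0,1)$, and allow cube $x$ the treatments

$$a_{x,l}=(l+\xi_x)/L,\qquad l=0,\dots,L-1.$$

A *grid rule* selects one allowed treatment $a_x$ for each cube and gives report $y$ the treatment $\max\{a_x:y\in Q_x\}$. Define

$$V(x,a,\vartheta)=\max_{y\in Q_x}U(y,a,\vartheta).$$

This function is $K$-Lipschitz in $(a,\vartheta)$ and increases in $a$ at rate at least $1/K$. Under a grid rule, a best response exists and receives the treatment $a_x$ of a cube that maximizes $V(x,a_x,\vartheta)$. Allowed treatments are almost surely distinct, so the planner can identify this cube.

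**Step 2: The effective number of types.** Say that $\vartheta$ has a *$\rho$-tie* if

$$|V(x,a_{x,l},\vartheta)-V(j,a_{j,l'},\vartheta)|\le2K\rho$$

for some $x\ne j$ and some $l,l'$. For fixed $\vartheta$ and $\xi_j$, each such inequality holds with probability at most $4K^2L\rho$ over $\xi_x$. There are at most $d^2L^2/2$ pairs. The expected share of agents with a $\rho$-tie is therefore at most $2K^2L^3d^2\rho$.

In particular, the share with exact ties is almost surely zero. Grid rules thus form an instance of the finite model, with utility $V$, and Assumption 1 holds.

Let $s=\epsilon/(32d^3)$ and $\rho=s\delta/(4K^2L^3d^2)$. By Markov's inequality, the share with a $\rho$-tie is at most $s$ with probability at least $1-\delta/2$.

Partition $[0,1]^p$ into $\lceil1/\rho\rceil^p$ boxes of side at most $\rho$. If a box contains a point with no $\rho$-tie, then all comparisons between cubes are constant on the box, and so is every $D_{x,w}$. The remaining boxes have total mass at most $s$. Approximating $D_{x,w}$ by zero on them shows that $R(s)\le\lceil1/\rho\rceil^p$.

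Run Algorithm 1 with inputs $\epsilon/2$ and $\delta/2$, and maximize $\underline\Pi$. Apply Theorem 1 with the above values of $L$, $d$ and $\rho$. With probability at least $1-\delta$, the experiment uses at most $(2K/(\epsilon\delta))^{Cpq}$ agents and returns a rule within $\epsilon/2$ of the best grid rule.

**Step 3: Approximation.** Take any rule $w$, and let $\bar w_x=\sup_{y\in Q_x}w(y)$. Choose an allowed $a_x$ within $1/L$ of $\bar w_x$ for each $x$, and call the resulting grid rule $v$. Choose $y_x\in Q_x$ with $w(y_x)>\bar w_x-1/L$, so that $|w(y_x)-a_x|\le2/L$.

If an agent selects cube $x$ under $v$, then

$$\sup_yU(y,w(y),\vartheta)\le\max_jV(j,\bar w_j,\vartheta)\le V(x,a_x,\vartheta)+\frac KL\le U(y_x,w(y_x),\vartheta)+\frac{3K}L.$$

Since $3K/L<\epsilon$, the report $y_x$ belongs to the set that defines $\Pi_\epsilon(w)$ for this agent. Moreover, $\pi(w(y_x),\theta)\le\pi(a_x,\theta)+\epsilon/2$. Taking expectations gives $\Pi(v)\ge\Pi_\epsilon(w)-\epsilon/2$. Together with Step 2, this proves the theorem. ∎

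### A.5 Proof of Theorem 3

In the *null* population, every payoff is a fair coin independent of preferences. Let $n_w$ be the expected number of agents shown $w$ under the null.

Fix $(x,a)$ and write $D_w=D_{x,w}$ and $P_w=\mathbb E[D_w]$. On the finite-dimensional space of functions of the preference ordering, with inner product $\mathbb E[fg]$, define

$$\Sigma f=\sum_{w:\ w(x)=a,\ P_w>0}\frac{n_w}{P_w}\,\mathbb E[fD_w]\,D_w.$$

This operator is positive semidefinite and has trace at most $N$. Let $F$ be the span of its eigenvectors with eigenvalue at least $1$, so that $\dim F\le N$. We show that every $D_v$ with $v(x)=a$ is within $8\epsilon$ of $F$ in mean absolute error. As $(x,a)$ is arbitrary, this proves the theorem.

Suppose some $D_v$ is not. By $L_1$–$L_\infty$ duality, there is a function $f$ orthogonal to $F$ with $|f|\le1$ and $\mathbb E[fD_v]>8\epsilon$. Define an alternative population in which the payoff at $(x,a)$ is Bernoulli with mean $1/2+f/4$, and nothing else changes. The value of $v$ differs between the two populations by more than $2\epsilon$. The assumed accuracy then requires the two laws of the experiment's data to have total variation distance at least $1/3$.

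Reports have the same distribution in both populations. For $|u|\le1/4$, the Kullback–Leibler divergence from Bernoulli$(1/2)$ to Bernoulli$(1/2+u)$ is $-\frac12\log(1-4u^2)\le8u^2/3$. Given report $x$ under a rule with $w(x)=a$, we have $u=\mathbb E[fD_w]/(4P_w)$. By the chain rule, the divergence between the two laws is at most

$$\sum_{w:\ w(x)=a,\ P_w>0}n_w\frac{\mathbb E[fD_w]^2}{6P_w}=\frac16\,\mathbb E[f\,\Sigma f]\le\frac16.$$

The last inequality uses $f\perp F$ and $\mathbb E[f^2]\le1$. Pinsker's inequality bounds the total variation distance by $1/\sqrt{12}<1/3$, a contradiction. ∎

### A.6 Proof of Theorem 4

**Step 1: Two distributions with equal moments.** Let $k=\lfloor\sqrt{\ell/10}\rfloor$ and $f(t)=(1-t)^\ell$. Let $P$ be a best uniform approximation to $f$ on $[0,1]$ of degree at most $k$, with error $E$.

Markov's polynomial inequality states that a polynomial of degree at most $k$ bounded in absolute value by $M$ on $[0,1]$ has derivative bounded by $2k^2M$ there. Applying it to $P-1/2$ gives

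$$1-e^{-2}-2E\le P(0)-P(2/\ell)\le\frac{2k^2}{\ell}(1+2E)\le\frac{1+2E}5.$$

Hence $E>1/4$. By duality, some signed measure of total variation one annihilates all polynomials of degree at most $k$ and integrates $f$ to $E$. Its positive and negative parts each have mass $1/2$. Doubling them gives probability measures $\nu_1,\nu_0$ on $[0,1]$ that have the same first $k$ moments and satisfy

$$\int f\,d\nu_1-\int f\,d\nu_0\ge\frac12.$$

**Step 2: The populations.** Fix a set $H\subseteq\{1,\dots,d-1\}$ of size $\ell$ and a bit $z$. Each agent draws a fair bit $g$ and then $t\sim\nu_{g\oplus z}$. He then draws $T\subseteq H$, which includes each element independently with probability $t$. His utility is $a-c(x)$, where

$$c(x)=\begin{cases}0&x=d,\\ 1/4&x\in\{1,\dots,d-1\}\setminus H,\\ 1/2&x\in T,\\ 2&x\in H\setminus T.\end{cases}$$

The payoff is $a$ if $g=0$ and $1-a$ if $g=1$. Assumption 1 holds and there are at most $2^\ell$ preference orderings.

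Write $\Pi_z$ for the value function. Changing $z$ exchanges the two payoff groups, so $\Pi_0+\Pi_1=1$. Treating nobody has value $1/2$. When $z=0$, treating exactly the reports in $H$ has value

$$\frac12\Big(1-\int f\,d\nu_0\Big)+\frac12\int f\,d\nu_1\ge\frac34.$$

Regret below $1/8$ therefore requires $\Pi_0(\hat w)>5/8$ when $z=0$, and $\Pi_0(\hat w)<5/8$ when $z=1$. So for every $H$, the two laws of the design and data have total variation distance at least $1/3$.

**Step 3: Few rules are informative.** Consider a rule that treats the set of reports $S$.

- If $S\not\subseteq H$, all agents make the same report.
- If $S\subseteq H$ and $|S|\le k$, the report depends only on $T\cap S$, which has the same distribution under $\nu_0$ and $\nu_1$.

In both cases the report is independent of $g$, and the law of the observation does not depend on $z$.

The design is chosen before any data are seen. So the total variation distance in Step 2 is at most the probability that some agent is shown a rule with $S\subseteq H$ and $|S|>k$. A fixed set with more than $k$ elements lies in a uniformly random $H$ with probability at most $(\ell/(d-1))^{k+1}$. Averaging over $H$ gives

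$$\frac13\le N\Big(\frac{\ell}{d-1}\Big)^{k+1}.$$

Since $k+1>\sqrt{\ell/10}$, the theorem follows. ∎
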